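# Estimation with a Secondary Outcome in Case-Control Studies When the Sampling Fractions Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Case-control data are often reused to regress a secondary outcome on risk factors. Inverse probability weighting (IPW), and its control function refinement by Sofer, Cornelis, Kraft and Tchetgen Tchetgen, require the sampling fractions to be known. We remove this requirement without modeling the association between the secondary outcome and the disease. Under the log and logit links, with no disease model and no smoothness conditions, the data determine the coefficients of the continuous covariates up to three values. We construct three estimates, one of which has error of order $n^{-1/6}$, uniformly over the model. If a continuous covariate predicts disease in a logistic model, the rate improves to $n^{-1/4}$ and applies to all coefficients. Two estimates then suffice for the identity and log links, and three for the logit link. All these rates and counts are optimal. Outside a finite-dimensional family of selection bias functions the solution is unique, and a control function estimator attains the semiparametric efficiency bound.

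## 1 Introduction

A case-control study oversamples people with a disease, and usually records much more than their disease status. A genetic study of type 2 diabetes, for example, also provides data on the genetics of body mass index. A regression of such a secondary outcome describes the population only after the oversampling has been undone. The usual correction needs the disease prevalence in the source population, which may be poorly known when cases and controls are recruited through different channels.

Richardson et al. (2007) and Monsees et al. (2009) studied IPW for this problem, and Chen et al. (2026) give recent improvements of weighted regression. These methods use known selection probabilities. Lin and Zeng (2009) maximized a retrospective likelihood with a parametric outcome distribution. Wei et al. (2013) left the error distribution unspecified, for a rare disease or a known prevalence. Tchetgen Tchetgen (2014) described the difference between cases and controls by a selection bias function, and modeled it. Sofer et al. (2014, 2017) left that function unrestricted. For known sampling fractions, and for the identity and log links, they characterized the influence functions as IPW terms plus control functions, and studied the optimal choice. They left the logit link open. The closest work on unknown prevalence is that of Ma and Carroll (2016), who proved identification and constructed estimators under a mean model for the secondary outcome. They assume a logistic model for disease given both the covariates *and the secondary outcome*, so the source of the selection bias is parametric.

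These methods therefore need either the prevalence or a model linking the secondary outcome to the disease. We determine what can be learned with neither. The mean model itself carries information about the prevalence, but it can leave several separated answers. It is then natural to report a short list of estimates. Our main result, Theorem 3, gives the smallest possible length of the list and the best uniform rate for its closest member.

**Table 1.** Optimal list length and rate when the sampling fractions are unknown.

| Link | Disease risk unrestricted (target: coefficients of continuous covariates) | Logistic disease risk with a continuous risk factor (target: all coefficients) |
|---|---|---|
| identity | no finite list is consistent | $2,\quad n^{-1/4}$ |
| log | $3,\quad n^{-1/6}$ | $2,\quad n^{-1/4}$ |
| logit | $3,\quad n^{-1/6}$ | $3,\quad n^{-1/4}$ |

These are worst-case statements. At all but exceptional distributions we obtain a single, root-$n$, efficient estimator. With known sampling fractions this part of the theory covers the logit link, and it supplies a term missing from the efficient influence function in Theorem 3 of Sofer et al. (2014).

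Several of our tools are established ones. The efficiency calculation follows Chamberlain (1987, 1992), and the estimation of optimal instruments follows Newey (1990). Our criterion function is of the type used by Bierens (1982) and Domínguez and Lobato (2004). Chatterjee and Carroll (2005) showed that a population restriction, gene-environment independence, can identify prevalence. Slow rates under singular information appear in Sargan (1983) and Rotnitzky et al. (2000), and estimation by lists appears in Charikar et al. (2017). The new ingredient is Theorem 2, which limits the number of separated approximate solutions of the IPW equation.

Section 2 sets out the model, and Section 3 states the results. Section 4 gives the examples that make them sharp, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Model

We observe $n$ independent copies of $(X,D,Y)$, where $X$ is a $q\times1$ covariate vector, $D$ indicates disease, and $Y$ is the secondary outcome. Let $P$ be the law of a selected subject. Expectations refer to $P$.

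A member of the population is selected with probability $\pi(D)$. Only the ratio $\kappa=\pi(0)/\pi(1)$ matters, and we take it to be unknown unless stated otherwise. We assume that cases are sampled at least as heavily as controls, so $\kappa\le1$. We also allow the limit $\kappa=0$, which is the rare disease approximation.

Write
$$
r(X)=P(D=1\mid X),\qquad \Omega=\frac r{1-r},\qquad m_j(X)=E(Y\mid X,D=j),
$$
and let $\gamma=m_1-m_0$ be the selection bias function. By Bayes' rule, the disease risk and the mean of $Y$ given $X$ in the population are
$$
p_\kappa=\frac{\kappa\Omega}{1+\kappa\Omega},\qquad
M_\kappa=\frac{m_0+\kappa\Omega m_1}{1+\kappa\Omega}=m_0+\gamma p_\kappa. \tag{1}
$$
The mean model is $M_\kappa=\mu_\beta$, where $\mu_\beta(X)=g^{-1}(X^T\beta)$ and $g$ is the identity, log or logit link. Equivalently,
$$
E\big[w_\kappa(D)\{Y-\mu_\beta(X)\}\mid X\big]=0,\qquad w_\kappa(D)=1-D+\kappa D. \tag{2}
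$$

Fix a constant $R\ge100$ and put $\Theta=\{|\beta|\le R\}\times[0,1]$. A *solution* is a pair $(\beta,\kappa)\in\Theta$ satisfying (2). Every solution with $\kappa>0$ describes a population and a design that generate exactly $P$. No amount of data can distinguish between two of them.

We use the following conditions.

**(A1)** $X=(1,Z^T,V^T)^T$, where $Z\in[-1,1]^k$ with $k\ge1$. The vector $V$, which may be absent, takes values in a finite set $\mathcal V$ not contained in an affine hyperplane. The law of $(Z,V)$ is at least $R^{-1}$ times the uniform law on $[-1,1]^k\times\mathcal V$.

**(A2)** $R^{-1}\le r\le1-R^{-1}$, $E(Y^4\mid X,D)\le R$, and $\operatorname{var}(Y\mid X,D)\ge R^{-1}$. For the logit link, also $R^{-1}\le m_0,m_1\le1-R^{-1}$.

In a genetic study, $Z$ may contain age and principal components, and $V$ the genotype. We write $\beta_Z$ for the coefficients of $Z$. No continuity is assumed of $r$, $m_0$, $m_1$ or the covariate distribution.

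Let $\mathcal M_{np}$ be the set of laws that satisfy (A1) and (A2) and have a solution. Let $\mathcal M_{par}$ be the subset on which
$$
\Omega(X)=\exp(X^T\alpha),\qquad |\alpha|\le R,\qquad |\alpha_Z|\ge R^{-1}.
$$
This is the logistic disease model of Sofer et al., since sampling changes only its intercept, with the added requirement that $Z$ predicts disease. The *target* is $\beta_Z$ in $\mathcal M_{np}$, and the whole of $\beta$ in $\mathcal M_{par}$. Constants denoted by $C$ or $C_0$ depend only on $R$, $k$ and $\mathcal V$.

## 3 Semiparametric theory

We begin with the local theory at one solution. We then bound the number of solutions, and use the two results to construct estimators.

### 3.1 The influence functions

In this subsection the disease model is general. We let $\log\Omega$ range over a translate of a linear space $\mathcal F$ of bounded functions, and write $\Lambda$ for the closure of $\mathcal F$ in $L_2(P)$. This includes the parametric, partially linear and unrestricted models. Influence functions are understood as gradients of the parameter, and the inequality constraints of Section 2 are ignored in computing them.

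Fix a solution with $\kappa>0$. Put $p=p_\kappa$, $\bar w=1-r+\kappa r$, $\zeta=\gamma p(1-p)$ and $\dot\mu=\partial\mu_\beta/\partial\beta$. Define
$$
U=\frac{w_\kappa}{\bar w}(Y-\mu_\beta),\qquad
U^\circ=\frac{w_\kappa}{\bar w}(Y-m_D),\qquad
\sigma^2(X)=E\{(U^\circ)^2\mid X\}.
$$
Since $m_D-\mu_\beta=\gamma(D-p)$, checking the two values of $D$ gives
$$
U=U^\circ+\frac{\zeta}{r(1-r)}(D-r). \tag{3}
$$
If $\kappa$ is unknown, let $\theta=(\beta^T,\log\kappa)^T$ and $G=(\dot\mu^T,-\zeta)^T$. If it is known, let $\theta=\beta$ and $G=\dot\mu$.

**Theorem 1.** *Suppose that $E(GG^T)$ is invertible. The influence functions for $\theta$ are the square integrable functions $h_1(X)U+h_2(X)(D-r)$ such that*
$$
E(h_1G^T)=\mathrm{Id},\qquad E\{r(1-r)h_2\lambda\}=0\quad\text{for all }\lambda\in\Lambda. \tag{4}
$$
*Let $\lambda^*$ minimize $E\{|G-\zeta\lambda|^2/\sigma^2+r(1-r)|\lambda|^2\}$ over vectors $\lambda$ with entries in $\Lambda$. The efficient influence function is $I^{-1}\mathbb S$, where*
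$$
\mathbb S=\frac{G-\zeta\lambda^*}{\sigma^2}\,U^\circ+\lambda^*(D-r),\qquad I=E(\mathbb S\mathbb S^T). \tag{5}
$$

Let $\Sigma$ be the $\beta$ block of $I^{-1}$, which is the efficiency bound for $\beta$. By block inversion, ignorance of $\kappa$ increases $\Sigma$ by a matrix of rank at most one.

For known $\kappa$, Theorem 3 of Sofer et al. (2014) gives an efficient influence function of the form $h(X)U^\circ$. By (5), that form is correct exactly when $\lambda^*=0$, that is, when $E(\zeta\dot\mu\lambda/\sigma^2)=0$ for all $\lambda\in\Lambda$. This holds if the disease risk is known or $\gamma=0$. Otherwise the terms in $\lambda^*$ are generally needed.

Call $P$ *nonsingular* if it has exactly one solution, that solution has $\kappa>0$, and $E(GG^T)$ is invertible. By (1), a law having a solution with $\kappa>0$ is nonsingular unless
$$
\gamma=\frac{\mu_{\beta'}-\mu_\beta}{p_{\kappa'}-p_\kappa}\ \text{ for some }\beta'\text{ and }\kappa'\ne\kappa,
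\qquad\text{or}\qquad
\gamma=\frac{\dot\mu^Tb}{p(1-p)}\ \text{ for some }b. \tag{6}
$$
Given $(\beta,\kappa,r)$, these are finite-dimensional families, whereas $\gamma$ is a free function.

For instance, take the identity link in $\mathcal M_{par}$, and let $\gamma$ be a nonzero polynomial. The functions $\gamma(p_{\kappa'}-p_\kappa)$ and $\gamma p(1-p)$ extend analytically in $Z$ and tend to zero along every line with direction $\alpha_Z$. They cannot be affine, so $P$ is nonsingular.

The singular laws still matter for inference. They include $\gamma=0$, and so lie close to laws with weak selection bias. The next two subsections make no assumption of nonsingularity.

### 3.2 The number of solutions

Let $\mathcal H$ be the Hilbert space of functions of $(z,v)$ that have square integrable weak derivatives in $z$ up to order $k$, for each $v$. Point evaluations are uniformly bounded on $\mathcal H$, by Sobolev embedding. For a signed measure $\Psi$, let $\|\Psi\|_*=\sup\{\Psi(h):\|h\|_{\mathcal H}\le1\}$. Define
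$$
\Psi_{\beta,\kappa}(h)=E\big[h(X)w_\kappa(D)\{Y-\mu_\beta(X)\}\big].
$$
A pair in $\Theta$ is an *$\epsilon$-solution* if $\|\Psi_{\beta,\kappa}\|_*\le\epsilon$. This norm is weak enough to be estimated at the root-$n$ rate without smoothness of $P$.

**Theorem 2.** *Let $\epsilon\ge0$.*

*(a) Let $P\in\mathcal M_{np}$, with the log or logit link. Among any four $\epsilon$-solutions, two satisfy $|\beta_Z-\beta_Z'|\le C\epsilon^{1/3}$.*

*(b) Let $P\in\mathcal M_{par}$. Among any three $\epsilon$-solutions for the identity or log link, or any four for the logit link, two satisfy $|\beta-\beta'|\le C\epsilon^{1/2}$.*

The reason for (a) is that $M_\kappa(x)$ and its odds are fractional linear functions of $\kappa$, and such functions preserve cross-ratios. Four solutions would give four exponential functions of $x$ with a constant cross-ratio. This forces two of their slopes to coincide. The proof makes that argument quantitative.

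**Corollary 1.** *The target takes at most as many values over the solutions as the list length in Table 1. Each of these bounds is attained.*

### 3.3 Estimation over the whole model

Let $\widehat\Psi_{\beta,\kappa}$ be the sample version of $\Psi_{\beta,\kappa}$. Its squared norm is a quadratic form in the weighted residuals, with coefficients given by the reproducing kernel of $\mathcal H$. For $\tau\in(0,1)$, set
$$
\widehat\Theta=\{(\beta,\kappa)\in\Theta:\|\widehat\Psi_{\beta,\kappa}\|_*\le\epsilon_n\},\qquad
\epsilon_n=\{C_0/(n\tau)\}^{1/2},
$$
where $C_0$ is the constant in (19) of the Appendix.

We choose a list $\widehat{\mathcal L}$ of $N$ points from the targets of the members of $\widehat\Theta$. The first point is arbitrary, and each later point is as far as possible from those already chosen. If $\widehat\Theta$ is empty, the list is arbitrary.

**Theorem 3.** *Take a model and a link whose entry in Table 1 is $(N,n^{-a})$.*

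*(a) For every $n$, every $\tau$ and every $P$ in the model, the following holds with probability at least $1-\tau$. The set $\widehat\Theta$ contains every solution, and the target of each of its members is within $C(n\tau)^{-a}$ of $\widehat{\mathcal L}$.*

*(b) For every integer $J$ and every $\tau>0$ there is a $c>0$ with the following property. For all large $n$ and every procedure that returns $J$ estimates of $\beta_Z$, some $P$ in the model has a solution with $\kappa\ge1/2$ for which*
$$
P^n\big(\text{some estimate is within }cn^{-a}\text{ of }\beta_Z\big)\le\tau.
$$
*For the identity link in $\mathcal M_{np}$, this holds with $a=0$.*

*(c) No procedure that returns fewer than $N$ estimates has a closest member that is consistent at every law and solution in the model.*

Thus a longer list does not improve the rate, and a shorter list fails. When $\kappa$ is known, a disease model can improve only the asymptotic variance. When $\kappa$ is unknown, it can improve the rate and reduce the number of answers.

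### 3.4 The efficient estimator and its asymptotic properties

In $\mathcal M_{np}$ the efficient score is $GU/E(U^2\mid X)$. In $\mathcal M_{par}$ it is (5) with
$$
\lambda^*=E(\zeta GX^T/\sigma^2)\,\Big(E\big[\{r(1-r)+\zeta^2/\sigma^2\}XX^T\big]\Big)^{-1}X.
$$
In either case, the efficient influence function for $\beta$ can be written as
$$
\psi=H_1(X)\,w_\kappa(D)\{Y-\mu_\beta(X)\}+H_2(X)\{D-\operatorname{expit}(X^T\alpha)\}, \tag{7}
$$
with explicit bounded functions $H_1$ and $H_2$. In $\mathcal M_{np}$ we have $H_2=0$, and everything involving $\alpha$ below is omitted.

Let $\widehat\Phi_\alpha$ be the sample version of $\Phi_\alpha(h)=E[h(X)\{D-\operatorname{expit}(X^T\alpha)\}]$, for $|\alpha|\le R$. Write $\vartheta=(\beta,\kappa,\alpha)$. The estimator has three steps.

1. Obtain $\tilde\vartheta$ by minimizing $\|\widehat\Psi_{\beta,\kappa}\|_*$ and $\|\widehat\Phi_\alpha\|_*$.
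2. Set aside a pilot sample of size $\lceil\sqrt n\rceil$. On it, repeat step 1, and estimate $r$, $m_D$ and $\operatorname{var}(Y\mid X,D)$ by nearest neighbors, clipped to the ranges implied by (A2). Substitute these estimates and pilot averages into the formulas for $H_1$ and $H_2$. Clip the entries at $\pm\log n$, and use zero if a required inverse does not exist.
3. Let $\widehat\psi(\vartheta)$ be (7) with these estimated coefficients. Let $\bar\psi(\vartheta)$ be its average over the remaining $n'$ subjects. Put $\widehat\beta=\tilde\beta+\bar\psi(\tilde\vartheta)$.

To obtain a confidence region, we combine $\widehat\Theta$ with a score test, in the manner of Berger and Boos (1994) and Chaudhuri and Zivot (2011). Let $\widehat\Sigma(\vartheta)$ be the average of $\widehat\psi\widehat\psi^T$ over the same $n'$ subjects, and define
$$
T_n(\vartheta)=n'\,\bar\psi(\vartheta)^T\{\widehat\Sigma(\vartheta)+\mathrm{Id}/\log n\}^{-1}\bar\psi(\vartheta).
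$$
Let $\mathcal C_n$ consist of those $\beta$ for which some $(\kappa,\alpha)$ satisfies $(\beta,\kappa)\in\widehat\Theta$, $\|\widehat\Phi_\alpha\|_*\le\epsilon_n$ and $T_n(\vartheta)\le\chi^2_{q,1-\tau'}$.

**Theorem 4.** *In either model, and for each of the three links, the following statements hold.*

*(a) The region $\mathcal C_n$ covers $\beta$ with probability at least $1-\tau-\tau'-o(1)$, uniformly over all laws and solutions.*

*(b) At every nonsingular $P$, the estimator $\widehat\beta$ is asymptotically linear with the efficient influence function $\psi$, so $\sqrt n(\widehat\beta-\beta)\to N(0,\Sigma)$ in distribution. Moreover,*
$$
\mathcal C_n\subseteq\big\{b:\ n(b-\widehat\beta)^T\Sigma^{-1}(b-\widehat\beta)\le\chi^2_{q,1-\tau'}+o_p(1)\big\}.
$$

The region is therefore valid everywhere, obeys the size bound of Theorem 3(a) wherever that applies, and is asymptotically contained in the efficient Wald region at nonsingular laws. The extra error probability $\tau$ can be any fixed positive number.

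If $\kappa>0$ is known, restrict $\Theta$ to that value. Every law is then nonsingular, and Theorem 4 gives efficiency without a correct working model for $\gamma$ or for the variance.

## 4 Examples

In all the examples, $(Z,V)$ is uniform and $Y$ is Bernoulli given $(X,D)$. A law is then specified by $(\Omega,m_0,m_1)$. We write $z$ for the first coordinate of $Z$, and $s>0$ is small.

### 4.1 Laws with several solutions

**Example 1 (logit link, $\mathcal M_{par}$).** Let $\Omega=3e^z$, $m_0=(\Omega-1)/8$ and $m_1=(9-\Omega)/(8\Omega)$. By (1),
$$
M_{1/9}=\frac{\Omega}{9+\Omega},\qquad M_{1/3}=\frac14,\qquad M_1=\frac1{1+\Omega}.
$$
The same data distribution fits a population log odds ratio of $+1$, $0$ or $-1$ exactly.

**Example 2 (log link, $\mathcal M_{np}$).** With $T=\tanh(sz/2)$, let
$$
\Omega=\frac{1-5T}{1+3T},\qquad m_0=\frac{1-3T}{2(1+3T)},\qquad m_1=\frac{1+5T}{2(1-5T)}.
$$
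Then $M_{1/3}=e^{-sz}/2$, $M_{3/5}=1/2$ and $M_1=e^{sz}/2$.

**Example 3 (any link, $\mathcal M_{par}$).** Let $\Omega=e^z$ and $m_j=1/2+\gamma(j-p_{1/2})$, where
$$
\gamma=\frac{g^{-1}\{g(1/2)+sz\}-1/2}{p_1-p_{1/2}}.
$$
The values $\kappa=1/2$ and $\kappa=1$ give solutions with slopes $0$ and $s$.

### 4.2 Laws with a continuum of approximate solutions

The remainders below are uniform in $z$ and $\kappa$.

**Example 4 (identity and logit links, $\mathcal M_{np}$).** Let $\Omega=1$, $m_0=1/2$ and $m_1=1/2+sz$. Then
$$
M_\kappa=\frac12+\frac{\kappa}{1+\kappa}sz,\qquad
\operatorname{logit}M_\kappa=\frac{4\kappa}{1+\kappa}sz+O(s^3).
$$
For the identity link, every $\kappa$ gives an exact solution.

**Example 5 (log link, $\mathcal M_{np}$).** Let $\Omega=e^{-sz}$, $m_0=1/2$ and $m_1=e^{2sz}/2$. The function $\log(2M_\kappa)$ is odd in $sz$, and
$$
\log(2M_\kappa)=\log\frac{1+\kappa e^{sz}}{1+\kappa e^{-sz}}=\frac{2\kappa}{1+\kappa}sz+O(s^3).
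$$

**Example 6 (any link, $\mathcal M_{par}$).** In Example 3, take instead $\gamma=sz/\{p_{1/2}(1-p_{1/2})\}$, with $s$ fixed. For $\kappa=e^t/2$,
$$
g(M_\kappa)=g(1/2)+g'(1/2)\,stz+O(t^2).
$$

Examples 4 and 5 have logistic disease risks, with slope zero or near zero. The lower bound on $|\alpha_Z|$ is therefore essential for the rate $n^{-1/4}$.

The target in $\mathcal M_{np}$ cannot be enlarged to all of $\beta$. If $\Omega$, $m_0$ and $m_1$ depend only on one binary covariate, every $\kappa$ fits, and the intercept and the coefficient of that covariate generally vary with $\kappa$.

## 5 Discussion

Known sampling fractions are not essential to control function assisted IPW estimation. At nonsingular laws they can be estimated from the mean model, at the cost of a rank-one increase in the efficiency bound. Over the whole model the cost is the one shown in Table 1, and no method can avoid it. Neither conclusion needs a model for disease given the secondary outcome.

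We have assumed independent sampling of selected subjects. Theorem 3(a) uses the sampling scheme only through the variance bound (19). It therefore also holds for fixed numbers of cases and controls, with $P$ the mixture of the two groups in their sample proportions.

The results have limits. The counts rely on a continuous covariate and on the three links considered. Theorem 1 covers partially linear disease models, but we construct efficient estimators only for the unrestricted and parametric ones. We have not optimized the constants or studied finite-sample performance numerically. Since the worst-case rates are slow, reliable outside information on prevalence remains valuable, and it can be used by restricting the range of $\kappa$ in $\Theta$.

## Appendix: Mathematical derivations

### A.1 Proof of Theorem 1

Consider submodels whose densities relative to $P$ are $1+ts+o(t)$ uniformly, with $s$ bounded, and along which $\theta$ has derivative $b$. Differentiate (2) and the disease model. Since $\kappa r(m_1-\mu_\beta)/\bar w=\zeta$, we obtain, for some $\lambda\in\Lambda$,
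$$
E(Us\mid X)=G^Tb,\qquad E\{(D-r)s\mid X\}=r(1-r)\lambda. \tag{8}
$$

We show that these scores are dense in the set $\mathcal T$ of all mean zero, square integrable $s$ satisfying (8) for some $b$ and $\lambda\in\Lambda$. By (A2) there is a bounded function $\chi$ with $E(\chi\mid X,D)=0$ and $E(\chi Y\mid X,D)=1$. To obtain it, clip $Y$ at a large constant, center conditionally, and divide by the conditional covariance with $Y$.

Let $s$ be a bounded member of $\mathcal T$ with $\lambda\in\mathcal F$, and consider the density
$$
1+ts+e_1(X)(D-r)+e_2(X)\chi.
$$
The two model restrictions at $(\theta+tb,\log\Omega+t\lambda)$ are linear equations for $(e_1,e_2)$. Their matrix tends uniformly to a bounded triangular matrix with diagonal entries $r(1-r)$ and $\bar w$. By (8), their right sides are uniformly $O(t^2)$. Solving them gives a submodel with score $s$.

For a general member of $\mathcal T$, approximate $s$ by a bounded mean zero function and $\lambda$ by a member of $\mathcal F$. Then restore (8) by adding $e_1(D-r)+e_2\chi$. The same triangular system shows that this correction is bounded and small in $L_2$. This proves density.

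The set $\mathcal T$ contains every mean zero function that is conditionally orthogonal to $U$ and $D-r$. Every gradient therefore has the form $h_1U+h_2(D-r)$. Its inner product with a score satisfying (8) is
$$
E(h_1G^T)b+E\{r(1-r)h_2\lambda\}.
$$
All pairs $(b,\lambda)$ occur, so this equals $b$ for every score exactly when (4) holds.

By (3), $\mathbb S=h_1^*U+h_2^*(D-r)$, where
$$
h_1^*=(G-\zeta\lambda^*)/\sigma^2,\qquad h_2^*=\lambda^*-\zeta h_1^*/\{r(1-r)\}.
$$
The normal equations for $\lambda^*$ say that $h_2^*$ satisfies the second condition in (4). Also $E(U\mathbb S\mid X)=G$ and $E\{(D-r)\mathbb S\mid X\}=r(1-r)\lambda^*$. Hence the entries of $\mathbb S$ belong to $\mathcal T$, and $I=E(h_1^*G^T)$. If $b^T\mathbb S=0$, then $b^TG=0$, so $I$ is invertible. Thus $I^{-1}\mathbb S$ is a gradient lying in the tangent space, and it is efficient. ∎

### A.2 Proof of Theorem 2

Write $\|f\|$ for the $L_2$ norm under the uniform law. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $R$, $k$ and $\mathcal V$. An *exponential sum* is a function that, for each $v$, is a sum of at most 12 terms $\ell(z)e^{b^Tz}$, with $\ell$ affine and $|b|\lesssim1$. We first prove two lemmas.

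**Lemma 1.** *Let $f$ be an exponential sum.*

*(a) Every derivative of $f$ of a fixed order is uniformly $O(\|f\|)$.*

*(b) Split the terms into two groups, $f=f_1+f_2$. Suppose that the first coordinates of the exponents in one group are at distance $\gtrsim1$ from those in the other. Then $\|f_1\|+\|f_2\|\lesssim\|f\|$.*

In the situation of (b), we call the groups *separated*.

**Proof.** In each coordinate, $f$ solves a monic linear differential equation of order 24 with bounded constant coefficients. So $f$ lies in the tensor product of the solution spaces. Take the basis formed by products of fundamental solutions at zero. This basis and its derivatives depend continuously on the coefficients, and its Gram matrix is always invertible. Compactness of the coefficient set gives (a).

For (b), let $Q_j$ be the product of $(x-b_1)^2$ over the exponents $b$ in $f_j$, so that $Q_j(\partial_1)f_j=0$. The resultant of $Q_1$ and $Q_2$ is bounded away from zero. Hence $K_1Q_1+K_2Q_2=1$ for polynomials $K_j$ with bounded degrees and coefficients. Then $f_1=K_2(\partial_1)Q_2(\partial_1)f$, and (a) applies. ∎

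The next lemma is the source of the exponent $1/3$.

**Lemma 2.** *Let $F(z)=\sum_{j=1}^3\omega_j\cosh(L_j+s_jz)$ for real $z$, where $\sum_j\omega_j=0$, $\max_j|\omega_j|=1$ and $|L_j|,|s_j|\lesssim1$. Put $e=\max_{0\le i\le4}|F^{(i)}(0)|$. Then, for each $j$,*
$$
|\omega_j|\prod_{i\ne j}|s_j^2-s_i^2|\lesssim e. \tag{9}
$$
*If also $|s_i\pm s_j|\ge\delta>0$ for all $i\neq j$, then*
$$
\delta^3\max_j(|L_j|+|s_j|)\lesssim e. \tag{10}
$$

**Proof.** Applying $\prod_{i\ne j}(\partial^2-s_i^2)$ to $F$ and evaluating at zero gives (9).

For (10), use evenness of $\cosh$ and relabel so that $0\le s_1<s_2<s_3$, with gaps at least $\delta$. Take $j$ with $|\omega_j|=1$ in (9). One factor is at least $\delta s_3$ and the other is at least $\delta^2$. Hence
$$
\delta^3s_3\lesssim e. \tag{11}
$$
Put $t_j=|\tanh L_j|$, $t=\max_jt_j$ and $y_j=1/\cosh L_j=(1-t_j^2)^{1/2}$. It remains to prove $\delta^3t\lesssim e$. By (11), we may assume that $t\ge s_3$.

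Define vectors in $\mathbb R^3$ by $A_j=\omega_j\cosh L_j$, $B_j=\omega_js_j\sinh L_j$, and
$$
u=(1,1,1)\times(s_1^2,s_2^2,s_3^2)=(s_3^2-s_2^2,\ s_1^2-s_3^2,\ s_2^2-s_1^2).
$$
Thus $u_1,u_3\ge\delta^2$ and $u_2=-u_1-u_3$. The inner products of $A$ and $B$ with $(1,1,1)$ and $(s_j^2)_j$ are $F(0)$, $F''(0)$, $F'(0)$ and $F'''(0)$. The vector triple product formula therefore gives $|A\times u|+|B\times u|\lesssim e$.

Since $|A|\ge1$, projecting $u$ on $A$ gives $u=\rho A+O(e)$ with $|\rho|\le|u|$. Projecting $B$ on $u$ then gives $\rho B=\rho'u+O(e)$ for some real $\rho'$. As $B_j=A_js_j\tanh L_j$, we obtain $u_js_j\tanh L_j=\rho'u_j+O(e)$, and so
$$
\big|s_jt_j-|\rho'|\big|\lesssim e/|u_j|. \tag{12}
$$
Also $\sum_jA_jy_j=\sum_j\omega_j=0$. Hence $\sum_ju_jy_j=O(e)$, that is,
$$
u_1(y_2-y_1)-u_3(y_3-y_2)=O(e). \tag{13}
$$

If $t=t_j$ for some $j>1$, then (12) gives $\delta t\le s_jt_j-s_1t_1\lesssim e/\delta^2$, as required.

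Otherwise $t=t_1$. Put $\varrho_j=(t_j+t_2)/(y_j+y_2)$ for $j=1,3$. Then $0\le\varrho_3\le\varrho_1\asymp t$, and
$$
y_2-y_1=(t_1-t_2)\varrho_1,\qquad y_3-y_2=(t_2-t_3)\varrho_3.
$$
Since $u_1,u_3\le|u_2|$, (12) gives
$$
u_1s_2(t_1-t_2)=u_1(s_2-s_1)t_1+O(e),\qquad
u_3s_2(t_2-t_3)=u_3(s_3-s_2)t_3+O(e).
$$
Multiply (13) by $s_2\le t$ and substitute these expressions:
$$
(s_2-s_1)(s_3-s_2)\big\{(s_3+s_2)t_1\varrho_1-(s_2+s_1)t_3\varrho_3\big\}=O(et).
$$
The expression in braces is at least $(s_3-s_1)t_1\varrho_1\gtrsim\delta t^2$. Thus $\delta^3t^2\lesssim et$. ∎

**Proof of the theorem.**

*Step 1: preliminary bounds.* Let $\nu_j(dx)=P(X\in dx,D=j)$. As a signed measure,
$$
\Psi_{\beta,\kappa}=m_0\nu_0+\kappa m_1\nu_1-\mu_\beta(\nu_0+\kappa\nu_1).
$$
Leibniz's rule gives $\|f\Psi\|_*\lesssim\|f\|_{C^k}\|\Psi\|_*$ for any signed measure $\Psi$.

Suppose that $\nu$ has bounded mass and dominates a fixed positive multiple of the uniform law. Suppose also that $\|f\|_{C^k}\lesssim\|f\|$. Using $f$ itself as a test function shows that
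$$
\|f\nu\|_*\asymp\|f\|. \tag{14}
$$
By Lemma 1, this applies to exponential sums. It also applies to $\mu_\beta-\mu_{\beta'}$, whose $C^k$ and $L_2$ norms are both of order $|\beta-\beta'|$.

Let $(\beta_i,\kappa_i)$ be the given $\epsilon$-solutions, with means $\mu_i$ and measures $\Psi_i$. Let $\delta$ and $d$ be the smallest and largest of the distances $|\beta_i-\beta_j|$ for $i\ne j$. It suffices to treat small positive $\epsilon$, and we may assume that $\delta\ge\sqrt\epsilon$. The identity
$$
(\mu_i-\mu_j)(\nu_0+\kappa_i\nu_1)=\Psi_j-\Psi_i+(\kappa_i-\kappa_j)(m_1-\mu_j)\nu_1
$$
and (14) give $|\beta_i-\beta_j|\lesssim\epsilon+|\kappa_i-\kappa_j|$. Hence
$$
|\kappa_i-\kappa_j|\gtrsim\delta\qquad(i\ne j). \tag{15}
$$

For the log and logit links, put $E_i=\exp(x^T\beta_i)$. Let $\xi_j=\nu_j$ for the log link, and $\xi_j=(1-m_j)\nu_j$ for the logit link. The measures
$$
\widetilde\Psi_i=m_0\nu_0+\kappa_im_1\nu_1-E_i(\xi_0+\kappa_i\xi_1) \tag{16}
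$$
equal $\Psi_i$ and $(1+E_i)\Psi_i$ in the two cases. Thus $\|\widetilde\Psi_i\|_*\lesssim\epsilon$. By (A1) and (A2), (14) applies to each $\xi_j$.

*Step 2: an approximate cross-ratio identity.* Take four $\epsilon$-solutions for the log or logit link, with $\kappa_1<\dots<\kappa_4$. Write $\kappa_{ij}=\kappa_i-\kappa_j$ and $\Delta=\min(\kappa_{31},\kappa_{42})$. Then $\kappa_{31}\kappa_{42}\ge\kappa_{41}\Delta/2$.

Let $\phi^1,\phi^2\in\mathbb R^4$ be orthonormal, and orthogonal to $(1)_i$ and $(\kappa_i)_i$. For $l=1,2$, define
$$
A_l=\sum_i\phi_i^lE_i,\qquad B_l=\sum_i\phi_i^l(\kappa_i-\kappa_2)E_i.
$$
The coefficients in $B_l$ sum to zero, and three of them are $O(\Delta)$. So all four are, and $\|B_l\|_{C^k}\lesssim\Delta d$. By (16),
$$
\|A_l(\xi_0+\kappa_2\xi_1)+B_l\xi_1\|_*\lesssim\epsilon,\qquad l=1,2.
$$
Multiply the first measure by $B_2$ and the second by $B_1$, and subtract. By (14),
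$$
\|A_1B_2-A_2B_1\|\lesssim\Delta d\epsilon.
$$

Let $\mathcal D$ be the determinant with rows $(1,\kappa_i,E_i,\kappa_iE_i)$. An orthogonal change of basis shows that $|\mathcal D|$ equals $|A_1B_2-A_2B_1|$ times the area spanned by $(1)_i$ and $(\kappa_i)_i$. That area is $O(\kappa_{41})$. Therefore $\|\mathcal D\|\lesssim\kappa_{31}\kappa_{42}\,d\epsilon$. Laplace expansion gives
$$
\mathcal D=\kappa_{21}\kappa_{43}(E_1E_2+E_3E_4)-\kappa_{31}\kappa_{42}(E_1E_3+E_2E_4)+\kappa_{41}\kappa_{32}(E_1E_4+E_2E_3).
$$
Dividing by $2\kappa_{31}\kappa_{42}(E_1E_2E_3E_4)^{1/2}$, we get
$$
\Big\|\sum_{j=1}^3\omega_j\cosh L_j(x)\Big\|\lesssim d\epsilon. \tag{17}
$$
Here
$$
\omega=\frac{(\kappa_{21}\kappa_{43},\,-\kappa_{31}\kappa_{42},\,\kappa_{41}\kappa_{32})}{\kappa_{31}\kappa_{42}},\qquad
L_j(x)=x^T\Big(\beta_1+\beta_{j+1}-\frac12\sum_{i=1}^4\beta_i\Big).
$$
The $\omega_j$ sum to zero and have largest absolute value one. By (15), each has absolute value $\gtrsim\delta^2$. The six functions $L_i\pm L_j$ are, up to sign, the six pairwise differences of the linear predictors. By Lemma 1(a), the bound in (17) also holds pointwise for derivatives up to order four.

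*Step 3: part (a).* Let $\delta_Z$ be the smallest distance between the four vectors $\beta_{iZ}$, and suppose it is positive. Choose a unit vector $\mathbf n\in\mathbb R^k$ with
$$
|\mathbf n^T(\beta_{iZ}-\beta_{jZ})|\gtrsim|\beta_{iZ}-\beta_{jZ}|
$$
for all six pairs. Such a vector exists because six sufficiently thin equatorial bands cannot cover the sphere.

For each $v$, restrict the function in (17) to the line through $z=0$ with direction $\mathbf n$. Lemma 2 applies with gap $\gtrsim\delta_Z$ and $e\lesssim d\epsilon$. For some $v$, the maximum in (10) is $\gtrsim d$. Indeed, the slopes along $\mathbf n$ control the differences of the $Z$ coefficients, and by (A1) the values at the points $(0,v)$ control the remaining differences. Hence $\delta_Z^3d\lesssim d\epsilon$, which proves (a).

*Step 4: a reduction for part (b).* After permuting and reflecting coordinates, the coefficient $\alpha_1$ of $z_1$ in $\log\Omega$ satisfies $\alpha_1\gtrsim1$. Let $b_i$ be the coefficient of $z_1$ in $x^T\beta_i$.

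For three $\epsilon$-solutions, choose $c_1,c_2,c_3$ with $\sum c_i=\sum c_i\kappa_i=0$ and $\max|c_i|=1$. Each $|c_i|$ is the distance between the other two values of $\kappa$, divided by the range of all three. So $|c_i|\gtrsim\delta$ by (15). Moreover, $\sum c_i\Psi_i=-H\nu_0$, where
$$
H=\sum_ic_i\mu_i+\Omega\sum_ic_i\kappa_i\mu_i.
$$

For $f_i=\mu_i$ or $f_i=E_i$, we have the implication
$$
\Big\|\sum c_if_i\Big\|+\Big\|\sum c_i\kappa_if_i\Big\|\lesssim\epsilon
\quad\Longrightarrow\quad\delta^2\lesssim\epsilon. \tag{18}
$$
To see this, label so that $|c_1|=1$. Then $\sum c_i(\kappa_i-\kappa_3)f_i=c_1(\kappa_1-\kappa_3)(f_1-f_2)$, whose norm is $\gtrsim\delta^2$.

*Step 5: the identity link.* Here $H$ is an exponential sum, so $\|H\|\lesssim\epsilon$ by (14). Its two parts have exponents $0$ and $\alpha_1$ in $z_1$, and are separated. Lemma 1(b) and (18) give the result.

*Step 6: the log link.* Again $\|H\|\lesssim\epsilon$. Label so that $b_1\le b_2\le b_3$. The exponents of $H$ in $z_1$ are the $b_i$ and the $b_i+\alpha_1$. There are three cases.

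If $b_3-b_1\le\alpha_1/2$, the two parts of $H$ are separated, and (18) applies.

If $b_2-b_1\ge\alpha_1/4$, the term $c_1E_1$ is separated from the rest. Hence $\delta\lesssim|c_1|\lesssim\epsilon$.

In the remaining case, $b_2-b_1<\alpha_1/4<b_3-b_2$. Then $c_1E_1+c_2E_2$ is separated from the rest, and has norm $O(\epsilon)$. Subtracting $(1+\kappa_1\Omega)(c_1E_1+c_2E_2)$ from $H$ leaves $c_3K$, where
$$
K=E_3+\kappa_3\Omega E_3+(\kappa_1-\kappa_3)\Omega E_2.
$$
The middle term is separated from the other two, so $\|K\|\gtrsim\kappa_3$. Also $K\ge E_3-\kappa_3\Omega E_2\gtrsim1$ when $\kappa_3$ is below a small constant. Thus $\|K\|\gtrsim1$ in all cases, and $\delta\lesssim|c_3|\lesssim\epsilon$.

*Step 7: the logit link.* Now there are four $\epsilon$-solutions. Put $\eta=\alpha_1/100$.

Suppose first that no three of the $b_i$ lie in an interval of length $\eta$. Restrict (17) to a line in direction $z_1$, on which $L_j$ has slope $s_j$. The three numbers $|s_i^2-s_j^2|$ are the products of differences of the $b$'s over the three pairings of $\{1,2,3,4\}$. In terms of the ordered values, one of them is $(b_{(3)}-b_{(1)})(b_{(4)}-b_{(2)})\ge\eta^2$. The largest of the three is the sum of the other two, so the two largest are at least $\eta^2/2$. They share an index $j$, and (9) gives $\delta^2\lesssim|\omega_j|\lesssim\epsilon$.

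Otherwise, label so that $b_1,b_2,b_3\in[b,b+\eta]$, and apply Step 4 to these three. Put $\Pi=\prod_{i=1}^3(1+E_i)$ and $E_i'=E_1E_2E_3/E_i$. Expanding, and using $\sum c_i=\sum c_i\kappa_i=0$, gives
$$
\Pi H=\sum_ic_i(E_i-E_i')+\Omega\sum_ic_i\kappa_i(E_i-E_i').
$$
This is an exponential sum, and $\|\Pi H\nu_0\|_*\lesssim\epsilon$. So $\|\Pi H\|\lesssim\epsilon$. Its exponents in $z_1$ lie within $2\eta$ of $b$, $2b$, $b+\alpha_1$ or $2b+\alpha_1$.

If $|b|\le\alpha_1/10$, the two displayed parts are separated. Divide them by $\Pi$ and $\Omega\Pi$, and apply (18) with $f_i=\mu_i$.

If $b>\alpha_1/10$, then $\sum c_iE_i$ is separated from all other terms, and has norm $O(\epsilon)$. By (16),
$$
\Big\|\Big(\sum c_iE_i\Big)\xi_0+\Big(\sum c_i\kappa_iE_i\Big)\xi_1\Big\|_*\lesssim\epsilon.
$$
Now (14) gives $\|\sum c_i\kappa_iE_i\|\lesssim\epsilon$, and (18) applies with $f_i=E_i$.

If $b<-\alpha_1/10$, replace $m_j$ by $1-m_j$ and $\beta_i$ by $-\beta_i$. This changes only the signs of the $\Psi_i$, and makes all three slopes larger than $9\eta$. The separation used in the preceding case then holds again, and the same argument applies. ∎

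### A.3 Proof of Corollary 1

Take $\epsilon=0$ in Theorem 2. Example 1 attains the bound for the logit link in both models. Example 2 attains it for the log link in $\mathcal M_{np}$, and Example 3 attains the two remaining bounds. ∎

### A.4 Proof of Theorem 3

*(a)* The sample versions of $\nu_j$ and $m_j\nu_j$ are averages of independent elements of the Hilbert space dual to $\mathcal H$, with bounded second moments. Their mean squared errors are therefore $O(1/n)$. The measures $\Psi_{\beta,\kappa}$ and $\Phi_\alpha$ are sums of these four measures multiplied by functions of bounded $C^k$ norm. Hence, for a constant $C_0$,
$$
E(\mathcal E_n^2)\le\frac{C_0}n,\qquad
\mathcal E_n=\sup_\Theta\|\widehat\Psi_{\beta,\kappa}-\Psi_{\beta,\kappa}\|_*+\sup_{|\alpha|\le R}\|\widehat\Phi_\alpha-\Phi_\alpha\|_*. \tag{19}
$$
By Markov's inequality, $\mathcal E_n\le\epsilon_n$ with probability at least $1-\tau$. On that event, $\widehat\Theta$ contains every solution, and all its members are $2\epsilon_n$-solutions.

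Suppose that the target of a member of $\widehat\Theta$ is at distance $\varrho$ from $\widehat{\mathcal L}$. By the rule used to choose the list, this target and the $N$ list members are at mutual distances at least $\varrho$. Theorem 2 gives $\varrho\lesssim\epsilon_n^{2a}\lesssim(n\tau)^{-a}$.

*(b)* Let $J'\ge\max(2,2J/\tau)$ be an integer, and let $c'>0$ be small. We choose a reference law $P_*$ and $J'$ values of $\kappa$.

- In $\mathcal M_{np}$, use Example 4 for the logit link and Example 5 for the log link, with $s=c'n^{-1/6}$. Take equally spaced $\kappa_j\in[1/2,1]$.
- In $\mathcal M_{par}$, use Example 6 with $\kappa_j=e^{t_j}/2$, for equally spaced $t_j\in[0,c'n^{-1/4}]$.

Let $x^T\beta_j$ be the affine approximation to $g(M_{\kappa_j})$ given in the example. For some $c>0$, the vectors $\beta_{jZ}$ are more than $2cn^{-a}$ apart. Also
$$
\sup_x|\mu_{\beta_j}-M_{\kappa_j}|\lesssim c'^2n^{-1/2}.
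$$

Define $P_j$ by adding $\mu_{\beta_j}-M_{\kappa_j}$ to both Bernoulli means $m_0$ and $m_1$, leaving the law of $(X,D)$ unchanged. By (1), $(\beta_j,\kappa_j)$ is an exact solution for $P_j$, and $P_j$ belongs to the model for large $n$. The Bernoulli means are bounded away from zero and one, so the Kullback–Leibler divergence of $P_j^n$ from $P_*^n$ is $O(c'^4)$. By Pinsker's inequality, we can choose $c'$ to make each total variation distance at most $\tau/2$.

Let $\mathcal A_j$ be the event that some estimate is within $cn^{-a}$ of $\beta_{jZ}$. At most $J$ of these events occur together. Thus $P_*^n(\mathcal A_j)\le J/J'\le\tau/2$ for some $j$, and then $P_j^n(\mathcal A_j)\le\tau$.

For the identity link in $\mathcal M_{np}$, use Example 4 with $s$ fixed. The same argument applies, with $P_j=P_*$.

*(c)* Examples 1 to 3 each give a single law whose solutions have $N$ distinct targets. Consistency at all of them would require fewer than $N$ points to meet $N$ disjoint balls with probability tending to one. This is impossible. ∎

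### A.5 Proof of Theorem 4

*(a)* Let $\vartheta$ consist of a solution and the true $\alpha$. On the event $\mathcal E_n\le\epsilon_n$, it satisfies the first two requirements defining $\mathcal C_n$. It remains to bound the probability that $T_n(\vartheta)$ exceeds its threshold.

Condition on the pilot sample. By (2), the $n'$ values of $\widehat\psi(\vartheta)$ are independent with mean zero. Their fourth moments are $O(\log^4n)$, uniformly. Let $W_n$ be their covariance matrix plus $\mathrm{Id}/\log n$. Chebyshev's inequality gives
$$
W_n^{-1/2}\{\widehat\Sigma(\vartheta)+\mathrm{Id}/\log n\}W_n^{-1/2}=\mathrm{Id}+O_p(n^{-1/2}\log^3n).
$$
The vectors $W_n^{-1/2}\widehat\psi(\vartheta)$ have covariance at most $\mathrm{Id}$ and fourth moments $O(\log^6n)$.

Take any sequence of laws, solutions and pilot samples, and pass to a subsequence on which these covariances converge. By Lyapunov's theorem, $T_n(\vartheta)$ converges in distribution to the squared norm of a centered normal vector with covariance at most $\mathrm{Id}$. This limit is stochastically no larger than $\chi^2_q$. The rejection probability is therefore at most $\tau'+o(1)$ uniformly, and a union bound proves (a).

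*(b)* The map $(\beta',\kappa')\mapsto\Psi_{\beta',\kappa'}$ is continuously differentiable into the dual of $\mathcal H$. At the solution, its derivative in a direction $b$ of $\theta$ is the measure $-G^Tb\,(\nu_0+\kappa\nu_1)$. Nonsingularity makes this nonzero for $b\ne0$. Uniqueness of the solution and compactness of $\Theta$ then give, for some $c_P>0$,
$$
\|\Psi_{\beta',\kappa'}\|_*\ge c_P\,|(\beta',\kappa')-(\beta,\kappa)|\qquad\text{on }\Theta.
$$
Similarly, (14) gives $\|\Phi_{\alpha'}\|_*\gtrsim|\alpha'-\alpha|$. By (19), $\tilde\vartheta$ is within $O_p(n^{-1/2})$ of $\vartheta$. The same holds uniformly for all $\vartheta'$ satisfying the first two requirements defining $\mathcal C_n$.

Stone (1977) proved that nearest neighbor regression, with his treatment of ties, is $L_2$-consistent for every distribution with a square integrable response. The number of neighbors must tend to infinity and be a vanishing fraction of the sample size. Apply this result to $D$ given $X$, and to $Y$ and $Y^2$ given $(X,D)$.

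The pilot estimate of $\vartheta$ is consistent, the clipped regression estimates are bounded, and the denominators in (5) are bounded away from zero. The plug-in matrices therefore converge to their population values, and those that must be inverted have invertible limits. It follows that $\widehat H_j\to H_j$ in $L_2(P)$, in probability.

Given the pilot sample, $\widehat\psi(\vartheta)-\psi$ has mean zero and variance $o_p(1)$. Since $n'/n\to1$,
$$
\bar\psi(\vartheta)=\frac1n\sum_{i=1}^n\psi_i+o_p(n^{-1/2}).
$$
By (4), the derivative of $\bar\psi$ at $\vartheta$ converges in probability to $-\mathrm{Id}$ in $\beta$, and to zero in the other unknown parameters. The first two parameter derivatives of $\widehat\psi$ are bounded by a constant times $|\widehat H_1|(1+|Y|)+|\widehat H_2|$, whose conditional second moment is $O_p(1)$. Taylor's theorem gives, uniformly on neighborhoods of $\vartheta$ with radius $O_p(n^{-1/2})$,
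$$
\bar\psi(\vartheta')=\frac1n\sum_{i=1}^n\psi_i-(\beta'-\beta)+o_p(n^{-1/2}),\qquad
\widehat\Sigma(\vartheta')=\Sigma+o_p(1).
$$
Taking $\vartheta'=\tilde\vartheta$ proves that $\widehat\beta$ is asymptotically linear with influence function $\psi$. The same expansions show that
$$
T_n(\vartheta')=n(\beta'-\widehat\beta)^T\Sigma^{-1}(\beta'-\widehat\beta)+o_p(1),
$$
uniformly over the candidates in the definition of $\mathcal C_n$. This proves the inclusion. ∎
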